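# A deterministic linear time algorithm for quadratic optimization over tree constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the problem *Tree*, a separable convex quadratic function of $n$ bounded variables is minimized subject to upper bounds on the sums over a laminar family of sets. We show that, when the family is given as a tree, the continuous problem can be solved deterministically with $O(n)$ arithmetic operations and comparisons in the worst case. This improves the $O(n\log n)$ bound of Hochbaum and Hong and is optimal. If the costs are strictly convex and rounding is allowed as an operation, the integer problem is also solved in $O(n)$ time. Both results include the problem *Nested*, with no presorting of the data.

*Keywords:* Quadratic programming; Resource allocation; Laminar constraints; Strongly polynomial algorithms; Linear time

## 1. Introduction

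Separable convex quadratic minimization over submodular constraints has a familiar hierarchy of special cases. The simplest has a single budget constraint, and Brucker [3] solved it in linear time. Hochbaum and Hong [10] extended the linear bound to budgets on disjoint sets. They obtained $O(n\log n)$ algorithms for a chain of sets, (*Nested*), and for a laminar family, (*Tree*). They also gave an $O(NM\log(N^2/M))$ algorithm for (*Network*), where the constraints come from a network with $N$ nodes and $M$ arcs. Our purpose is to remove the logarithmic factor for (*Tree*).

Before [10], the problem (*Tree*) was solvable in $O(n^2)$ time by an algorithm of Tamir [15]. To our knowledge the $O(n\log n)$ bound has not been improved in the literature, and it is the bound recorded in the overview [13]. For $m$ nested constraints, which may be two-sided, there are algorithms of complexity $O(n\log m)$ [16] and $O(n\log n)$ [14]. Kolmogorov, Pock and Rolinek [11] study total variation problems, which include the dual of (*Tree*). They obtain $O(n\log n)$ on trees, and $O(n\log\log n)$ on chains with piecewise linear terms. A single parameter can be found in linear time in many search problems on trees [6,7], but in (*Tree*) every tight constraint has its own multiplier.

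In [10], integer solutions are derived from continuous ones through a proximity statement. Moriguchi, Shioura and Tsuchimura [12] showed that this statement needs correction, and gave an $O(n^2)$ algorithm for the integer problem.

The main result here is a deterministic $O(n)$ algorithm for the continuous problem (*Tree*), with the laminar family given as a tree (Theorem 5.3). Linear costs are permitted. For strictly convex costs, and with the rounding operation, the same bound holds in integers (Corollary 5.4). The constants are very large. We do not improve the bound for (*Network*) on general graphs.

The algorithm determines the multipliers from the root downwards. It avoids evaluating a large portion of the tree at a trial multiplier. Instead it uses a number known to lie between the values of that portion at two multipliers, and asks for a better number only when necessary. Each portion must answer all such requests from a short sequence of numbers, so it has to work ahead on guesses about the solution. The main difficulty is to ensure, without randomization, that wrong guesses spoil only a small fraction of its subportions.

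Several ingredients have precedents. Drawing conclusions from summands evaluated at different points is familiar from selection algorithms for resource allocation [8]. Gaining speed through controlled inexactness is the idea of Chazelle's soft heap [4]. Speculative work in regions of rapidly growing sizes is used by Henzinger et al. [9] for planar shortest paths. We also use top trees [1], with the slowed construction of Dudek and Gawrychowski [5], and a kinetic structure in the sense of [2]. What we need of these is proved below. The new element is Procedure **Search** and its analysis.

Section 2 gives the formulation and the reduction of the integer problem. Section 3 describes the decomposition of the tree and the estimates. Section 4 constructs the oracles that produce the estimates, and Section 5 contains the main algorithm.

## 2. Formulations and preliminaries

### 2.1. Formulations

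Let $\mathcal S$ be a family of distinct nonempty subsets of $E=\{1,\dots,n\}$, with $E\in\mathcal S$, such that any two members are disjoint or nested. The problem is

$$
\begin{aligned}
(\textit{Tree})\qquad \min\quad&\sum_{j\in E} g_j(x_j),\qquad g_j(x)=a_jx+\tfrac12b_jx^2,\\
&\sum_{j\in S}x_j\le c_S,\quad S\in\mathcal S,\\
&0\le x_j\le u_j,\quad j\in E,
\end{aligned}
$$

where $b_j,c_S,u_j\ge0$. The problem (*Nested*) is the case in which $\mathcal S$ is a chain.

The family is given as a rooted tree, with a vertex for each set and a leaf for each variable. We add a root $\rho$ above the vertex of $E$. The edge entering a vertex $v$ has the corresponding bound as its capacity $c_v$, which is $u_j$ for leaf $j$. Variables below an edge of capacity zero are deleted, together with any vertices left empty. The tree has $O(n)$ edges, and from now on $n$ denotes their number.

Arithmetic operations and comparisons have unit cost. Rounding of data is used only in Subsection 2.3.

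### 2.2. Optimality properties of (*Tree*)

Let $y_j(\lambda)$ be the largest minimizer of $g_j(x)-\lambda x$ on $[0,u_j]$. This function is nondecreasing, right-continuous and piecewise affine, with at most two breakpoints. Put $Y_j=y_j$ at the leaves, and at the other vertices put

$$Y_v(\lambda)=\sum_{w\text{ child of }v}\min\{c_w,Y_w(\lambda)\}.$$

Define *prices* by $\pi_\rho=0$ and, for a child $w$ of $v$,

$$\pi_w=\min\{\pi_v,\ \inf\{\lambda\mid Y_w(\lambda)\ge c_w\}\}.$$

Prices do not increase away from the root. By right-continuity,

$$\pi_w>\lambda\iff \pi_v>\lambda\ \text{ and }\ Y_w(\lambda)<c_w. \tag{2.1}$$

Fix a number $\alpha<0$ smaller than every $a_j$. Then all prices exceed $\alpha$.

The following lemma holds for any convex piecewise quadratic costs.

**Lemma 2.1.** *Given the prices and the values $y_j(\pi_j-)$ and $y_j(\pi_j)$, one can find in $O(n)$ time an optimal solution with*

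$$y_j(\pi_j-)\le x_j\le y_j(\pi_j),\qquad \sum_jx_j=Y_\rho(0).$$

*The solution is integer if the capacities and the values of all $y_j$ are integers.*

**Proof.** For a child $w$ of $v$, let $I_w$ be the interval from $\min\{c_w,Y_w(\pi_v-)\}$ to $\min\{c_w,Y_w(\pi_v)\}$. We always have $Y_w(\pi_w-)\le c_w$. If $\pi_w<\pi_v$, then $Y_w(\pi_w)\ge c_w$ and $I_w=\{c_w\}$. Otherwise $I_w=[Y_w(\pi_w-),\min\{c_w,Y_w(\pi_w)\}]$.

In both cases $I_w\subseteq[Y_w(\pi_w-),Y_w(\pi_w)]$. When $w$ is not a leaf, the latter interval is the sum of the intervals of its children. So the intervals can be computed from the leaves up. The amount $Y_\rho(0)$ can then be split greedily from the root down, so that each $w$ receives an amount in $I_w$. This preserves integrality.

The resulting $\mathbf x$ is feasible. Give the constraint of $w$ the multiplier $\pi_v-\pi_w\ge0$, which is positive only if the constraint is tight. The multipliers above leaf $j$ add up to $-\pi_j$, and $x_j$ minimizes $g_j(x)-\pi_jx$ on $[0,u_j]$. Thus the Kuhn–Tucker conditions hold. □

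### 2.3. Deriving integer from continuous solutions

**Lemma 2.2.** *If all $b_j>0$, the integer problem reduces, in $O(n)$ operations including rounding, to three continuous problems of size $O(n)$.*

**Proof.** Round all capacities down, and interpolate each $g_j$ linearly between the integers. For the interpolated cost, the role of $y_j$ is played by

$$z_j(\lambda)=\left|\{i\in\{1,\dots,u_j\}\mid a_j+b_j(i-\tfrac12)\le\lambda\}\right|.$$

Let $\pi^z$ be the corresponding prices, and let $\mathbf x^*$ be the integer optimum of Lemma 2.1.

Solve the two continuous problems with $a_j$ replaced by $a_j\mp b_j/2$. Their functions $y_j^\pm(\lambda)=y_j(\lambda\pm b_j/2)$ are continuous and satisfy

$$y_j^-\le z_j\le y_j^+\le y_j^-+1.$$

Hence their prices satisfy $\pi^+\le\pi^z\le\pi^-$, and their solutions $x_j^\pm=y_j^\pm(\pi_j^\pm)$ satisfy $\sum x_j^-\le\sum x_j^+$. Moreover,

$$x_j^+-1\le y_j^-(\pi^z_j)\le x_j^*\le y_j^+(\pi^z_j)\le x_j^-+1.$$

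We have thus enclosed the $x_j^*$ in intervals of total length at most $2n$.

Intersect these intervals with $[0,u_j]$ and round their ends inwards. Subtract the lower ends from the variables and the capacities. Replace each remaining unit of each variable by a variable in $[0,1]$, whose linear cost is the increment of $g_j$ over that unit. This is the third continuous problem. Lemma 2.1 gives it an integer optimum, which by convexity yields an optimum of the original integer problem. □

It remains to compute the prices of the continuous problem in linear time.

## 3. Clusters and estimates

### 3.1. A hierarchy of clusters

A *cluster* is a connected set of edges, with a highest vertex called its *top* and at most one *bottom*. The bottom is a nonleaf vertex none of whose outgoing edges belongs to the cluster. Every vertex of the cluster other than the top and the bottom has all its outgoing edges in the cluster. In particular, a single edge is a cluster.

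In a partition of the edges into clusters, two clusters $Q_1,Q_2$ may be merged in one of two ways:

- *in parallel*, if they have the same top and $Q_1$ has no bottom;
- *in series*, if the bottom of $Q_1$ is the top of $Q_2$ and of no other cluster.

Put $\gamma=32/31$.

**Lemma 3.1.** *In $O(n)$ time one can construct partitions $\mathcal P_0,\mathcal P_1,\dots$ into clusters, beginning with single edges and ending with the whole tree, with the following properties. Each member of $\mathcal P_{i+1}$ is a member of $\mathcal P_i$ or a merge of two members. The partition $\mathcal P_i$ has at most $32n/\gamma^i$ members, each with at most $2\gamma^i$ edges.*

**Proof.** Suppose $\mathcal P_i$ has $m\ge2$ members. Find a maximal collection of disjoint mergeable pairs in $O(m)$ time, and let it have $m'$ pairs.

A vertex is the top of at most one unpaired cluster without a bottom. Such a vertex is also the top or the bottom of a paired cluster. So at most $4m'+2m'$ clusters have no bottom. Fewer than this have a bottom at which two or more clusters begin. Every pair that can be merged in series contains a paired cluster, so there are at most $4m'$ such pairs. Altogether $m\le16m'$.

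Merge those chosen pairs in which both clusters have at most $\gamma^i$ edges. At most $n/\gamma^i$ pairs are left out. By induction,

$$|\mathcal P_{i+1}|\le\tfrac{15}{16}m+n/\gamma^i\le31n/\gamma^i=32n/\gamma^{i+1}.$$

The bounds on the sizes and the time follow. □

We call the members of $\mathcal P_i$ clusters of *round* $i$.

### 3.2. The functions of a cluster

Each cluster has a function $C$ of $\lambda$. If it has a bottom, it also has a function $D$. For an edge entering a leaf $j$, let $C=y_j$. For an edge entering any other vertex $v$, let $C=c_v$ and $D=-c_v$. For merges define

$$
\begin{array}{lll}
\text{parallel:}& C=C_1+C_2,& D=D_2,\\
\text{series:}& C=C_1+\min\{0,K\},& D=D_2+\max\{0,K\},\quad\text{where }K=D_1+C_2.
\end{array}\tag{3.1}
$$

All these functions are nondecreasing, right-continuous and piecewise affine. The *anchor* of $C$ is the top of the cluster, and the anchor of $D$ is its bottom.

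**Lemma 3.2.** *A cluster without a bottom contributes $C$ to the function $Y$ of its top. A cluster with bottom $v$ contributes $C+\min\{0,D+Y_v\}$. In the latter case, if $D(\lambda)+Y_v(\lambda)<0$ and the price of the top exceeds $\lambda$, then $\pi_v>\lambda$.*

**Proof.** For edges this follows from the definitions and (2.1), and for parallel merges it is immediate. For series merges the contribution follows from the identity

$$\min\{0,K+\min\{0,z\}\}=\min\{0,K\}+\min\{0,z+\max\{0,K\}\},$$

with $z=D_2+Y_v$. The case in which $Q_2$ has no bottom is immediate.

If $D+Y_v<0$, then $z<0$ and $K+z<0$. The middle vertex $w$ then has $D_1+Y_w=K+z<0$. Apply the inductive hypothesis to $Q_1$ and then to $Q_2$. □

A merge adds at most one breakpoint. So the functions of a cluster of round $i$ with $m$ edges have $O(m)$ breakpoints. Their *full descriptions*, as sorted lists, are obtained from (3.1) in $O(m(i+1))$ time. We call this *expanding* the cluster. The values at $\alpha$ for all clusters are computed once, in $O(n)$ time.

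### 3.3. Estimates

An *expression* builds a cluster by merges from smaller clusters, called its *parts*. The functions of the parts are its *inputs*. The user of an expression collects *answers* about each input $\varphi$. These are of three kinds:

- a *probe* $(p,t,v)$, where $p\le t$ and $\varphi(p)\le v\le\varphi(t)$; we call $p$ its *pivot* and $t$ its *line*;
- a *piece*, which specifies $\varphi$ on an interval $[L,U]$ such that $\varphi$ is affine on $[L,U)$; it includes the probe $(U,U,\varphi(U))$;
- a full description.

Every collection starts with the probe $(\alpha,\alpha,\varphi(\alpha))$.

Let $\lambda\ge\alpha$. The input is *exact* at $\lambda$ if it is fully described, or if $\lambda\in[L,U)$ for a collected piece. Its estimate at $\lambda$ is then $\varphi(\lambda)$, and its pivot at $\lambda$ is $\lambda$. Otherwise the input is *soft* at $\lambda$. Its estimate and pivot are then the largest value and the largest pivot among the collected probes with line at most $\lambda$. In either case the estimate lies between $\varphi(\text{pivot})$ and $\varphi(\lambda)$.

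Substituting the estimates in (3.1) gives estimates $\hat C,\hat D,\hat K$ throughout the expression. We define the sets $J_C$ and $J_D$ of inputs *linked* to $C$ and to $D$ at $\lambda$. For a part, $J_C=\{C\}$ and $J_D=\{C,D\}$. For merges,

$$
\begin{array}{lll}
\text{parallel:}&J_C=J_{C_1}\cup J_{C_2},&J_D=J_{C_1}\cup J_{D_2},\\[2pt]
\text{series:}&J_C=\begin{cases}J_{C_1}&\text{if }\hat K(\lambda)\ge0,\\ J_{D_1}\cup J_{C_2}&\text{if }\hat K(\lambda)<0,\end{cases}&J_D=J_{D_1}\cup J_{D_2}.
\end{array}
$$

By induction, $J_C\subseteq J_D$ whenever there is a bottom.

**Lemma 3.3.** *Let $\varphi$ be a function of the cluster built by an expression. Let $p$ be at most the pivot at $\lambda$ of every input linked to $\varphi$ at $\lambda$.*

(i) *We have $\varphi(p)\le\hat\varphi(\lambda)\le\varphi(\lambda)$.*

(ii) *If the anchor of $\varphi$ has price greater than $p$, then so does the anchor of every linked input.*

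(iii) *When $\lambda$ increases or answers are added, estimates and pivots do not decrease, and linked sets do not grow.*

**Proof.** The operations in (3.1) are monotone. This gives (iii) and the second inequality of (i). We prove the rest by induction on the expression.

For a parallel merge, and for $D$ in a series merge, the inductive hypothesis applies to every function in the formula. Their anchors are ancestors of, or equal to, the anchor of $\varphi$. So both claims follow.

Consider $C$ in a series merge. If $\hat K(\lambda)\ge0$, then

$$C(p)\le C_1(p)\le\hat C_1(\lambda)=\hat C(\lambda),$$

and (ii) follows from the hypothesis for $C_1$.

If $\hat K(\lambda)<0$, the hypothesis applies to $C_1$, $D_1$ and $C_2$. This gives (i), and also $K(p)<0$. The middle vertex $w$ has $Y_w\le C_2$, so $D_1(p)+Y_w(p)<0$. If the price of the top exceeds $p$, Lemma 3.2 gives $\pi_w>p$. Since $w$ is the anchor of both $D_1$ and $C_2$, (ii) follows. □

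### 3.4. Maintaining an expression

The *events* of an expression are:

- the lines of collected probes and the ends of collected pieces;
- the breakpoints of fully described inputs;
- for each series merge, the point $\inf\{\lambda\mid\hat K(\lambda)\ge0\}$.

Events of different origin are counted separately even if they coincide. If $(t,\mu)$ contains no event, then all estimates are affine on $[t,\mu)$. The linked sets, the set of soft inputs and the pivots of the soft inputs are constant there.

We maintain an expression *just below* a level $\mu$, that is, on an interval $(\mu-\varepsilon,\mu)$. Each merge stores the affine formulas of its estimates and a soft input of least pivot in each linked set. It also stores the nearest event of its subexpression on either side. These data are obtained in constant time from those of its two children. In particular, its own event is read from the formula for $\hat K$, unless it is no nearer than an event of the children.

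To move the level across an event, or to add an answer, we recompute the merges above the place concerned. The time is proportional to the depth of that place. A new answer brings its own events and replaces the event of each merge above it. We count the replacements as new events.

## 4. Oracles for blocks

### 4.1. Blocks and requests

Let $h_0=0$, let $h_1$ be a sufficiently large constant, and put

$$s_k=\gamma^{h_k},\qquad h_{k+1}=\lceil s_k^{1/10}\rceil\quad(k\ge1).$$

Also put $s_0=1$. The *blocks of rank $k$* are the members of $\mathcal P_{h_k}$, provided this partition exists and has at least two members. There are at most $32n/s_k$ of them, and each has at most $2s_k$ edges. Blocks of ranks 0 and 1 are expanded at the start, in $O(n)$ total time.

Each function $\varphi$ of a block $P$ of rank $k\ge2$ has an *oracle*. This is a computation that is suspended between uses. It keeps two numbers, initially $L=\alpha$ and $U=0$. It repeatedly *offers* a probe $(p,t,v)$ with $L<p\le t<U$, and waits for one of the replies $L\leftarrow p$ and $U\leftarrow t$. Eventually it *finishes*. If $L<U$ at that time, it holds the piece of $\varphi$ on $[L,U]$. We shall show that it offers at most $s_k^{1/20}$ probes, whatever the replies.

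A user for whom $\varphi$ is soft just below $\mu$, with pivot $p$, obtains a further answer as follows.

**Procedure Request$(\varphi,p,\mu)$**

Step 0: If $P$ has been expanded, return the full description.

Step 1: While the oracle offers a probe $(p',t',v')$:

- if $t'\ge\mu$, reply $U\leftarrow t'$;
- otherwise, if $p'\le p$, reply $L\leftarrow p'$;
- otherwise return this probe, leaving it on offer.

Step 2: {the oracle has finished} If $\max\{L,p\}<\min\{U,\mu\}$, return its piece. Otherwise expand $P$ and return the full description.

The answer either raises the user's pivot just below $\mu$ or makes the input exact there. Hence it is new to that user. So each user makes at most $s_k^{1/20}+2$ requests for $\varphi$.

Call the request *true* if the anchor of $\varphi$ has price greater than $p$ and the top of $P$ has price at most $\mu$. Otherwise call it *false*. Answers will be valid in either case. False requests affect only the running time.

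### 4.2. The oracle

Fix a block $P$ of rank $k\ge2$ and one of its functions $\varphi$. The oracle uses the expression of $P$ whose parts are the blocks of rank $k-1$ in $P$. It keeps its own collections of answers. In the rest of this section, "linked" means linked to $\varphi$. Write

$$s=s_k,\quad \sigma=s_{k-1},\quad h=h_k,\quad N=\lfloor\sigma^{1/20}\rfloor,\quad G=N+3,\quad R=\sigma^{10}.$$

We have $\log R^{3G}=O(\sigma^{1/20}\log\sigma)$, whereas $\log s\ge\sigma^{1/10}\log\gamma$. So for large $h_1$,

$$R^{3G}\le s^{1/40}. \tag{4.1}$$

For $d=1,\dots,G$ define three budgets:

$$r_d=\lceil s/R^{3d-2}\rceil,\qquad q_d=\lceil s/R^{3d-1}\rceil,\qquad w_d=\lceil s/R^{3d}\rceil .$$

By (4.1), rounding up at most doubles each of them.

Number the answers collected for each input $0,1,2,\dots$, starting with the initial probe. Let $\Lambda_d$ be the multiset of pivots of the answers numbered $d-1$. Here the pivot of a piece is its right end, and full descriptions contribute nothing. Each $\Lambda_d$ is kept in a balanced search tree.

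The oracle works ahead on two guesses. One is that the price of its anchor is at least some $f>L$. The other is that the price of the top is at most some $t<U$. Each reply confirms only one of them. The first procedure chooses $t$ so that little work depends on the second guess. Its argument *test* is either "pivot $<f$" or "pivot $\le L$".

**Procedure Descend$(d,T,\textit{test})$**

Step 0: Set $\mu\leftarrow U$ and move the expression to just below $\mu$.

Step 1: While, just below $\mu$, a soft linked input of least pivot exists and its pivot $p$ passes the test, make a request for that input with arguments $p,\mu$. Collect the answer.

Step 2: Let $t$ be the largest of $L$, $T$ and the next event below $\mu$. Record $\hat\varphi(t)$. If $t=\max\{L,T\}$, return $t$. Otherwise set $\mu\leftarrow t$, cross the events at $\mu$, and go to Step 1.

Budget: Requests and crossings made with $\mu<U$ are *counted*. Instead of performing a counted operation beyond the first $w_d$, return $t=\mu$. If only some of the events at $\mu$ have been crossed, undo these crossings.

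By Subsection 3.4 and Lemma 3.3(iii), the returned level satisfies $\max\{L,T\}\le t<U$, and

$$\text{no input that is soft and linked at $t$ has a pivot there that passes the test.}\tag{4.2}$$

The second procedure limits the work that depends on the first guess. The oracle consists of the call Search$(1,\infty,\alpha)$.

**Procedure Search$(d,F,T)$**

Step 1: {a new cell} If $L\ge F$ or $U\le T$, return. Let $f$ be the smaller of $F$ and the $q_d$th smallest element of $\Lambda_d$ greater than $L$. If there is no such element, let $f=F$. The open interval $(L,f)$, with the present value of $L$, is the current *cell*.

Step 2: {work ahead} While $L<f$ and $U>T$:

- set $t\leftarrow$ Descend$(d,T,\text{pivot}<f)$;
- offer the probe $(\min\{f,t\},t,\hat\varphi(t))$ and wait for the reply;
- if now $L=t<f$, call Finish.

When this loop ends, go to Step 1. A request in this step is *risky* if its pivot exceeds $L$. Instead of making a risky request beyond the first $r_d$ for this cell, abandon the descent and go to Step 3.

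Step 3: {overflow} For every element of $\Lambda_d$ in the cell, expand the corresponding part and collect its full description.

Step 4: While $L<f$ and $U>T$:

- set $t\leftarrow$ Descend$(d,T,\text{pivot}\le L)$;
- call Search$(d+1,f,t)$.

When this loop ends, go to Step 1.

In Steps 2 and 4, if Descend returns $t=L$, call Finish at once.

**Procedure Finish**

Step 1: Abandon all calls of Search. If $P$ has a second oracle, replace $U$ by the smaller of the two oracles' values of $U$. If $L\ge U$, stop.

Step 2: Expand every part for which a piece with right end less than $U$ has been collected, and collect its full description. Compute $\hat\varphi$ on $[L,U]$ by moving through the events.

Step 3: While this function has a breakpoint in $(L,U)$, offer $(m,m,\hat\varphi(m))$ for the median such breakpoint $m$, and wait for the reply. When none is left, finish with the piece $\hat\varphi$ on $[L,U]$.

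### 4.3. Properties of the oracle

The lemmas of this subsection are proved together by induction on the rank. We may thus assume that the answers of the parts are valid, and that each of their oracles offers at most $N$ probes. The main algorithm will ensure that, while the oracles of $P$ are in use, nobody else makes requests to the parts of $P$.

**Lemma 4.1.** *All probes and pieces produced by the oracle are valid. If all requests to $P$ are true, then $L$ stays below the price of the anchor of $\varphi$, and $U$ stays at least the price of the top of $P$. In that case Procedure* **Request** *never expands $P$.*

**Proof.** In Step 2 of Search, (4.2) shows that all inputs linked at $t$ have pivot at least $\min\{f,t\}$. So the probe is valid by Lemma 3.3(i).

Finish is called with $t=L$. A soft input at $t$ has pivot at most $t$, and this pivot would pass the test of the last descent. So all inputs linked at $L$ are exact there. No other input is linked at a higher level. After Step 2 of Finish, each of these inputs has pivot $\lambda$ at every $\lambda\in[L,U]$. Lemma 3.3(i) gives $\hat\varphi=\varphi$ on this interval.

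The stated bounds on $L$ and $U$ hold initially. They are preserved by the replies caused by true requests and by Step 1 of Finish. For a true request they imply $\max\{L,p\}<\min\{U,\mu\}$, since the price of the anchor is at most that of the top. □

The next lemma is the reason for the descent in Step 4.

**Lemma 4.2.** *During a call Search$(d,F,T)$, including its recursive calls, the pivot of every request comes from an answer numbered at least $d-1$. Consequently $\Lambda_d$ does not change during the call, and $d$ never exceeds $G$.*

**Proof.** A request of this kind produces an answer numbered at least $d$, so it does not change $\Lambda_d$. We prove the first statement by induction on $d$. It is trivial for $d=1$.

Let $d>1$, and let $\ell$ be the value of $L$ when the call begins. The descent preceding the call returned $T>\ell$. By (4.2), every input linked at $T$ then had pivot greater than $\ell$. By Lemma 3.3(iii), this remains so at all later times and at all levels at least $T$. Requests during the call are made at levels above $T$, and their pivots are less than $F$. So every such pivot lies in $(\ell,F)$.

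For each $i<d$, the interval $(\ell,F)$ is contained in the current cell of the enclosing call of depth $i$. That cell has overflowed, and by induction $\Lambda_i$ has not changed during that call. Hence every input whose answer numbered $i-1$ has its pivot in the cell is fully described, and receives no requests. This excludes the answer numbers $0,\dots,d-2$.

A probe or piece has number at most $N+1$. So a call of depth $N+3=G$ makes no requests, and its cells cannot overflow. □

At a given time, call an earlier request of the oracle, with arguments $p,\mu$, *confirmed* if $p\le L$ and $\mu\ge U$. Let $Z$ be the total number of requests made by the oracle and events ever present in its expression. The expression has depth at most $h$. If $P$ has $m$ parts, of which $e$ are ever expanded, then

$$Z=O(mNh+e\sigma). \tag{4.3}$$

Since $e\le m\le2s$, we have $Z\le\sigma^2s$ for large $h_1$.

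**Lemma 4.3.** *Whatever replies the oracle receives:*

(i) *it offers at most $s^{1/20}$ probes;*

(ii) *at every time, at most $s/\sigma^5$ of its requests are unconfirmed;*

(iii) *Search and Finish order at most $3s/\sigma^5$ expansions.*

**Proof.** Let $A_d$, $B_d$ and $V_d$ be the numbers of calls of Search, of cells and of descents at depth $d$. Then $A_1=1$ and $A_{d+1}\le V_d$. We show by induction that

$$A_d\le\sigma^3R^{3d-3},\qquad B_d\le5R^{3d-1},\qquad V_d\le\sigma^3R^{3d}. \tag{4.4}$$

Every cell except the last one of a call ends with $L$ having passed at least $q_d$ further elements of $\Lambda_d$. The value $L$ never decreases, and $\Lambda_d$ receives at most one element for each of the at most $4s$ inputs. Thus

$$B_d\le4s/q_d+A_d\le5R^{3d-1}.$$

Call a descent *successful* if it returns a level $t$ and its iteration of the while loop ends with $U\le t$. Any other descent is abandoned in an overflow or is the last one of its cell so far. So there are at most $2B_d$ unsuccessful descents.

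A successful descent with $t=T$ ends its call. Every other successful descent performs $w_d$ counted operations. These take place at levels at least $t$, and all later counted operations take place below $t$. Hence no event is counted in two successful descents of the same depth, and these descents have at most $Z$ counted operations altogether. It follows that

$$V_d\le Z/w_d+A_d+2B_d\le\sigma^3R^{3d}.$$

This proves (4.4).

Search offers at most one probe per descent, and Finish offers $O(\log s)$ probes. The total is at most $G\sigma^3R^{3G}+O(\log s)$, which is at most $s^{1/20}$ by (4.1). This proves (i).

A request with $p>L$ was a risky request of a cell whose upper end $L$ has not reached. Each call has at most one such cell. A request with $\mu<U$ was a counted operation of a descent that has not been successful. So the number of unconfirmed requests is at most

$$\sum_{d=1}^G(A_dr_d+2B_dw_d)\le G(2\sigma^3+20)\,s/R\le s/\sigma^5. \tag{4.5}$$

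This proves (ii).

Each overflow at depth $d$ follows $r_d$ requests of its own. By Lemma 4.2, its cell contains fewer than $q_d$ elements of $\Lambda_d$. So the number of expansions ordered by Search is at most

$$\sum_{d=1}^G Zq_d/r_d\le2G\sigma^2s/R\le s/\sigma^5.$$

Finally, let a part be expanded in Finish because of a piece with right end $U'<U$. As $U'<0$, this value originates from a reply to one of the oracles of the part. That reply was caused by a request with $\mu\le U'$, made by an oracle of $P$. By Step 1 of Finish, this request is unconfirmed for the oracle that made it. By (ii), applied to both oracles of $P$, there are at most $2s/\sigma^5$ such parts. This proves (iii). □

**Lemma 4.4.** *Apart from expansions and the work of lower oracles, the oracle takes $O(h(GZ+s/\sigma^5))$ time.*

**Proof.** A crossing takes $O(h)$ time. So does the collection of an answer, including the update of the collection and of $\Lambda_d$, since $N+\log s=O(h)$.

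There are at most $GZ$ counted operations in successful descents. By (4.5), there are at most $s/\sigma^5$ in the others. There are at most $Z$ uncounted requests.

An uncounted downward crossing passes an event at a level at least $U$. That event is not crossed again before Finish. Every upward crossing can be charged to the preceding downward crossing of the same event, or to its creation.

Finish takes $O(hZ)$ time. The remaining work is $O(h)$ per cell, per descent and per ordered expansion. It is covered by (4.1), (4.4) and Lemma 4.3(iii). □

## 5. A linear time algorithm for (*Tree*)

### 5.1. The main algorithm

Let $Q$ be a cluster of round $i$ other than the whole tree, where $h_k\le i<h_{k+1}$. Let $\mathcal E(Q)$ be its expression whose parts are the blocks of rank $k$ in $Q$. The main algorithm stores these expressions with shared subexpressions, and keeps one collection of answers for each input. They are set up just below level 0 in $O(n)$ time.

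The following procedure is called when the price of the top of $Q$ is known. It finds the prices of the other vertices of $Q$. If $Q$ has a bottom, then $H$ is an expression for the cluster of all edges below that bottom. Otherwise $H$ is empty.

**Procedure Prices$(Q,H)$**

Step 1: {$Q$ has positive round}

- If $Q$ is unchanged from the previous round, call Prices for that cluster with $H$.
- If $Q$ is a parallel merge, call Prices$(Q_1,\emptyset)$ and Prices$(Q_2,H)$.
- If $Q$ is a series merge, let $H'$ be the series merge of $\mathcal E(Q_2)$ and $H$, or just $\mathcal E(Q_2)$ if $H$ is empty. Call Prices$(Q_1,H')$ and then Prices$(Q_2,H)$.

Then return.

Step 2: {$Q$ has round 0 and is the edge entering $v$} If $v$ is a leaf, compute $\pi_v$ directly and return. Otherwise the function $C$ of $H$ is $Y_v$. Set $\mu$ to the price of the top of $Q$, and repeat the following just below $\mu$.

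- (a) If $\hat C\ge c_v$, lower $\mu$ to the next event, or to the least point at which the present affine formula is at least $c_v$, whichever is larger.
- (b) If $\hat C<c_v$ and some linked input is soft, make a request at level $\mu$ for a soft linked input of least pivot. Collect the answer.
- (c) If $\hat C<c_v$ and all linked inputs are exact, set $\pi_v=\mu$ and return.

The main algorithm constructs the hierarchy, calls Prices for the whole tree, and applies Lemma 2.1.

The parts of a block $P$ occur in $H$ only after Prices has entered $P$. From then on, neither $P$ nor a block containing it occurs in $H$. So the oracles of $P$ are no longer used, as was assumed in Subsection 4.3.

**Lemma 5.1.** *Procedure* **Prices** *computes the prices correctly, and all requests that it makes are true.*

**Proof.** Step 2 maintains $\pi_v\le\mu$. Indeed, after a move in (a) we have $Y_v(\mu)\ge\hat C(\mu)\ge c_v$.

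In (b), let $p$ be the least pivot. Then $p<\mu$, and $Y_v(p)<c_v$ by Lemma 3.3(i). So $\pi_v>p$ by (2.1). By Lemma 3.3(ii), the anchor of the requested input has price greater than $p$. The top of its block is $v$ or a descendant of $v$, so it has price at most $\mu$. Thus the request is true.

In (c), $Y_v=\hat C<c_v$ just below $\mu$. Hence $\pi_v\ge\mu$.

The loop terminates because there are finitely many requests and events. □

### 5.2. The running time

**Lemma 5.2.** *For $k\ge2$, only $O(n/s_k^5)$ blocks of rank $k$ are expanded.*

**Proof.** Let $M_k$ be the number of blocks of rank $k$ that receive a false request. For the highest rank, $M_k=0$ by Lemma 5.1.

Suppose a block receives only true requests. By Lemma 4.1 and Lemma 3.3(ii), every confirmed request made by its oracles is true. By Lemma 4.3(ii), each of its at most two oracles therefore makes at most $s_k/s_{k-1}^5$ false requests. For any other block we use only that it has at most $2s_k$ parts. Hence

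$$M_{k-1}\le\frac{64n}{s_{k-1}^5}+2s_kM_k.$$

Since $s_k\ge s_{k-1}^2$ and $s_1$ is large, downward induction gives $M_k\le100n/s_k^5$.

By Lemma 4.1, Procedure Request expands only blocks that have received a false request. All other expansions of rank $k$ are ordered by the $O(n/s_{k+1})$ oracles of rank $k+1$. By Lemma 4.3(iii), each of these orders at most $3s_{k+1}/s_k^5$. □

**Theorem 5.3.** *The continuous problem (Tree), with $b_j\ge0$ and with the laminar family given as a tree, is solved by a deterministic algorithm in $O(n)$ arithmetic operations, comparisons and other elementary steps.*

**Proof.** Correctness follows from Lemmas 2.1 and 5.1. The setup takes $O(n)$ time. We bound the three remaining kinds of work.

*Expansions.* Expanding a block of rank $k\ge2$ takes $O(s_kh_k)$ time. By Lemma 5.2, the total for this rank is $O(n/s_k^3)$.

*Oracles.* For rank 2 all parameters are constants, so the total is $O(n)$. For rank $k\ge3$ use the notation of Subsection 4.2. There are $O(n/\sigma)$ parts altogether, of which $O(n/\sigma^5)$ are expanded. By (4.3) and Lemma 4.4, the total is

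$$O\!\left(hG\left(\frac n\sigma Nh+\frac n{\sigma^4}\right)+\frac{nh}{\sigma^5}\right)=O\!\left(n/s_{k-1}^{7/10}\right).$$

*Procedure Prices.* A given subexpression is used only in computing the prices of vertices on the path from the root to its top. These prices are computed in descending order along the path. So its level only moves down, and each of its events is crossed at most once. This includes the crossings needed to bring it down to the current price when it is attached to $H$.

At any time, $H$ is a chain of series merges of expressions $\mathcal E(Q)$. The rounds of these clusters increase strictly away from the root of $H$. Suppose $Q$ has round $i$ with $h_k\le i<h_{k+1}$. Then every place in $\mathcal E(Q)$, and the merge attaching it, has depth $O(h_{k+1})$ in $H$.

These rounds account for $O(n/s_k)$ merges and inputs. Each input receives $O(s_k^{1/20})$ requests. Each answer creates $O(h_{k+1})$ events, and a full description creates $O(s_k)$ more. For $k\ge2$, Lemma 5.2 bounds the time for these requests and crossings by

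$$O\!\left(h_{k+1}\left(\frac n{s_k}s_k^{1/20}h_{k+1}+\frac n{s_k^4}\right)\right)=O\!\left(n/s_k^{3/4}\right).$$

For $k=0,1$ the time is $O(n)$. A move in Step 2(a) that does not reach an event is followed by (b) or (c). So the remaining work is constant per cluster, per request and per crossing.

The $s_k$ grow faster than geometrically. Summing over the ranks gives $O(n)$. □

**Corollary 5.4.** *If all $b_j>0$, the laminar family is given as a tree, and rounding is a unit-cost operation, then (Tree) in integer variables is solved deterministically in $O(n)$ time.*

**Proof.** Combine Lemma 2.2 and Theorem 5.3. □

**Remark.** For rational data all numbers have polynomial length, so the algorithm is strongly polynomial. Every affine formula in an expression is a sum of formulas of distinct inputs. The numbers in an answer of a block are copied from answers of its parts, or obtained from a constant number of such sums by a constant number of operations. Full descriptions are obtained in the same way from the data. So the length of a number exceeds that of the data of its block by at most a constant factor per rank, and there are $O(\log^* n)$ ranks.

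## 6. Concluding remarks

The continuous quadratic allocation problem over a laminar family of upper bounds has the same deterministic complexity as the problem with one constraint. The result is theoretical: the constant $h_1$ is very large, and the algorithm of [10] is preferable in practice.

The proof relies on linked sets only shrinking as estimates improve. This fails when the sums also have lower bounds. It also relies on representing a cluster by two monotone scalar functions, for which lower estimates can be combined by taking maxima. We do not know whether the deterministic linear bound extends to two-sided laminar constraints, or to (*Network*) on graphs of bounded treewidth.

## References

[1] S. Alstrup, J. Holm, K. de Lichtenberg and M. Thorup, "Maintaining information in fully dynamic trees with top trees," *ACM Transactions on Algorithms* 1 (2005) 243–264.

[2] J. Basch, L.J. Guibas and J. Hershberger, "Data structures for mobile data," *Journal of Algorithms* 31 (1999) 1–28.

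[3] P. Brucker, "An $O(n)$ algorithm for quadratic knapsack problems," *Operations Research Letters* 3 (1984) 163–166.

[4] B. Chazelle, "The soft heap: an approximate priority queue with optimal error rate," *Journal of the ACM* 47 (2000) 1012–1027.

[5] B. Dudek and P. Gawrychowski, "Slowing down top trees for better worst-case compression," in: *Proceedings of the 29th Annual Symposium on Combinatorial Pattern Matching* (2018).

[6] D. Fernández-Baca and G. Slutzki, "Optimal parametric search on graphs of bounded tree-width," *Journal of Algorithms* 22 (1997) 212–240.

[7] G.N. Frederickson and S. Zhou, "Optimal parametric search for path and tree partitioning," arXiv:1711.00599 (2017).

[8] Z. Galil and N. Megiddo, "A fast selection algorithm and the problem of optimum distribution of effort," *Journal of the ACM* 26 (1979) 58–64.

[9] M.R. Henzinger, P. Klein, S. Rao and S. Subramanian, "Faster shortest-path algorithms for planar graphs," *Journal of Computer and System Sciences* 55 (1997) 3–23.

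[10] D.S. Hochbaum and S.-P. Hong, "About strongly polynomial time algorithms for quadratic optimization over submodular constraints," *Mathematical Programming* 69 (1995) 269–309.

[11] V. Kolmogorov, T. Pock and M. Rolinek, "Total variation on a tree," *SIAM Journal on Imaging Sciences* 9 (2016) 605–636.

[12] S. Moriguchi, A. Shioura and N. Tsuchimura, "M-convex function minimization by continuous relaxation approach: proximity theorem and algorithm," *SIAM Journal on Optimization* 21 (2011) 633–668.

[13] M.H.H. Schoot Uiterkamp, M.E.T. Gerards and J.L. Hurink, "On a reduction for a class of resource allocation problems," arXiv:2008.11829 (2020).

[14] M.H.H. Schoot Uiterkamp, J.L. Hurink and M.E.T. Gerards, "A fast algorithm for quadratic resource allocation problems with nested constraints," arXiv:2009.03880 (2020).

[15] A. Tamir, "A strongly polynomial algorithm for minimum convex separable quadratic cost flow problems on two-terminal series-parallel networks," *Mathematical Programming* 59 (1993) 117–132.

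[16] T. Vidal, D. Gribel and P. Jaillet, "Separable convex optimization with nested lower and upper constraints," arXiv:1703.01484 (2017).
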